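# Exact comparison of quantile curves: similar tests and the tail of the sample size

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether two conditional quantile curves can be compared by a test, possibly randomized, which has exactly the nominal level throughout the null hypothesis. The covariate is $d$-dimensional, and the observations have $\beta$-Hölder densities ($\beta\ge 1$) bounded away from zero on a cube. For a fixed sample size every such test has constant power. For a random sample size with tail $O(\exp(-x/\log^a x))$, uniformly over the model, a nontrivial test exists if and only if $a>2$. For $\beta\ge d+1$ we also determine the cost of local power: the power against Pitman alternatives $c/\sqrt n$ can leave the level like $c^k$ if the sample size has tail exponent $k/2+\beta/(4\beta+2d)$, and not if the exponent is larger. Under the same condition, the two-sided asymptotic test for the integrated difference over a fixed rectangle can be matched arbitrarily closely, in power and expected sample size, by an exact test. For the one-sided test this is impossible.

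Keywords and Phrases: quantile regression, similar tests, Behrens–Fisher problem, Bernoulli factory, quasi-analytic functions

## 1 Introduction

The sign test decides, with an exact level, whether a quantile curve equals a given function. The situation is less clear when two unknown curves are compared. Sun (2006) and Dette et al. (2011a) proposed $L^2$-type tests. Dette et al. (2011b) integrated the difference of two estimated curves and obtained a test which detects alternatives at distance $1/\sqrt n$. All these tests are calibrated asymptotically. Studentized permutation tests are exact if the two distributions coincide, and asymptotically valid if only the quantiles do [see Chung and Romano (2013) or Bertanha and Chung (2021)]. Goldman and Kaplan (2018) obtained higher order accuracy for differences of quantiles. Projecting sign-based confidence sets gives finite sample validity, but is in general conservative [see Chernozhukov et al. (2009)].

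This raises the question whether there is a useful *similar* test, that is, one whose rejection probability equals $\alpha$ for every pair of distributions with the same quantile curve. For normal models such questions are classical [see Linnik (1968)]. There an exactness requirement which cannot be met with a fixed sample size can sometimes be met with a random one [see Dantzig (1940) and Stein (1945)]. Zhang et al. (2024) characterized the existence of exact $p$-values for hypotheses which are convex polytopes.

The closest results on random sample sizes come from simulation. Nacu and Peres (2005) and Holtz et al. (2011) related the smoothness of a given function $g$ to the number of tosses of a $u$-coin needed to simulate a $g(u)$-coin. Blanchet et al. (2019) constructed unbiased estimators of a quantile with finite variance and finite expected cost. These need not be bounded, so they do not directly yield tests. We are not aware of an answer to the question above, even for two medians without covariates.

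In this paper we answer it for smooth positive densities on a cube. Section 2 introduces the model. In Section 3 we find, for $\beta\ge d+1$, the sharp tail exponent for each order of local power, and we show that one-sided and two-sided comparisons behave differently. Section 4 gives the threshold at which nontrivial similar tests cease to exist. It rules out every fixed sample size. The proofs are collected in Section 5.

## 2 Similar tests and integrated quantile curves

Fix $p,\alpha\in(0,1)$, $\beta\ge1$, $L>1$ and an integer $d\ge0$. The case $d=0$ is the two-sample problem without covariates. We observe two independent sequences $(X_{ij},Y_{ij})_{i\ge1}$, $j=1,2$, of independent random variables with densities $f_j$ on $Q=[0,1]^d\times[0,1]$. The $i$th observations of both groups together are denoted by $Z_i$.

Let $\|g\|_{C^\beta}$ be the maximum of the sup-norms of the derivatives of $g$ of order less than $\beta$ and of the Hölder constants, with exponent $\beta+1-\lceil\beta\rceil$, of those of highest order. The model is the convex set

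$$\mathcal F=\Big\{f=(f_1,f_2):\ \int f_j=1,\ \ \|f_j\|_{C^\beta}<L,\ \ \min f_j>1/L\Big\}.\tag{2.1}$$

For a function $g$ on $Q$ put

$$\Gamma g(x,y)=\int_0^1(I\{u\le y\}-p)\,g(x,u)\,du .$$

The function $\Gamma f_j(x,\cdot)$ has slope at least $1/L$, and its zero $q_j(x)$ is the conditional $p$-quantile. By the implicit function theorem $q_j\in C^\beta$. Moreover, $q_j$ stays away from $0$ and $1$ and has a Lipschitz constant $L_1$ depending only on $L$ and $d$. The null hypothesis is

$$\mathcal F_0=\{f\in\mathcal F:\ q_1=q_2\}.$$

A *test* consists of an almost surely finite stopping time $N$ for $Z_1,Z_2,\dots$ and a rejection probability $\phi\in[0,1]$ determined at time $N$. External randomization is allowed. Observations may be ignored, so unequal sample sizes are covered. The power is $\pi(f)=E_f\phi$, and the test is *similar* if $\pi=\alpha$ on $\mathcal F_0$. Every unbiased level $\alpha$ test is similar, since $\pi$ is continuous and every point of $\mathcal F_0$ is a limit of alternatives.

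We work with the population version of the process of Dette et al. (2011b), with unit weight:

$$S_t=S_t(f)=\int_{[0,t]}(q_1(x)-q_2(x))\,dx,\qquad t\in[0,1]^d .$$

For $d=0$ this is $q_1-q_2$. Let $V$ be the space of pairs $v=(v_1,v_2)$ of $C^\beta$ functions on $Q$ with $\int v_j=0$. Pitman alternatives have the form

$$f_{n,c}=f+cv/\sqrt n,\qquad f\in\mathcal F_0,\ v\in V.\tag{2.2}$$

If $q$ is the common quantile curve of $f$, then $\sqrt n S_t(f_{n,c})\to c\dot S_t$, where

$$\dot S_t=\int_{[0,t]}\Big(\frac{\Gamma v_2}{f_2}-\frac{\Gamma v_1}{f_1}\Big)(x,q(x))\,dx .$$

With $n$ observations per group and design densities $f_j^X$, the usual asymptotic variance for estimating $S_t$ is

$$\sigma_t^2(f)=p(1-p)\sum_{j=1}^2\int_{[0,t]}\frac{f_j^X(x)}{f_j^2(x,q_j(x))}\,dx$$

[compare Theorem 3.2 in Dette et al. (2011b)]. The corresponding two-sided test has limiting power $\Pi(c\dot S_t/\sigma_t(f))$. Here $\Pi(z)=P(|\mathcal N(z,1)|>z_{1-\alpha/2})$, and $z_{1-\alpha/2}$ is the standard normal quantile.

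## 3 Power against Pitman alternatives

We consider tests $(N_n,\phi_n)$ with power $\pi_n$, indexed by a nominal sample size $n$. We say that they have *tail exponent* $r$ if for some constant $K$

$$\sup_{f\in\mathcal F}P_f(N_n>nx)\le Kx^{-r}\qquad\text{for all }n\text{ and all }x\ge1.\tag{3.1}$$

The critical exponents are

$$r_k=\frac k2+\kappa,\qquad \kappa=\frac{\beta}{4\beta+2d},\qquad k=1,2,\dots$$

**Theorem 3.1** *Let $\beta\ge1$, and let $(N_n,\phi_n)$ be similar tests with tail exponent $r>r_k$. Then for all alternatives (2.2) which belong to $\mathcal F$*

$$|\pi_n(f_{n,c})-\alpha|\le C|c|^{k+2\kappa}.$$

*The constant $C$ depends only on $v$, $k$, $r$, $K$ and the model.*

The next result shows that the condition $r>r_k$ cannot be weakened.

**Theorem 3.2** *Let $\beta\ge d+1$ and let $\mu$ be a probability measure on $[0,1]^d$. Let $G$ be the sum of a constant and a compactly supported $C^\infty$ function, with $G(x)=x^k$ for $|x|\le3$. Then there exist $\varepsilon>0$ and, for all large $n$, similar tests with tail exponent $r_k$ such that $N_n$ is independent of the data and, for all $f\in\mathcal F$,*

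$$\Big|\pi_n(f)-\alpha-\varepsilon\int G(\sqrt nS_t)\,\mu(dt)\Big|\le Cn^{-\kappa}\int\min\{1,|\sqrt nS_t|^k\}\,\mu(dt).$$

For example, let $k=2$, let $G$ be positive away from $0$ and let $\mu$ be Lebesgue measure. For large $n$ we obtain an exact test of Cramér–von Mises type with $EN_n=O(n)$. Its power exceeds $\alpha$ at every alternative in $\mathcal F$, and its limiting power exceeds $\alpha$ along every sequence (2.2) with $c\dot S\not\equiv0$.

For a fixed $t$ the cost of exactness can be made arbitrarily small.

**Theorem 3.3** *Let $\beta\ge d+1$, $t\in(0,1]^d$ and $\delta>0$. For all large $n$ there exist similar tests with tail exponent $r_2$ and $\sup_{f\in\mathcal F}E_fN_n\le(1+\delta)n$ such that along every sequence (2.2)*

$$\limsup_{n\to\infty}\big|\pi_n(f_{n,c})-\Pi(c\dot S_t/\sigma_t(f))\big|\le\delta .$$

**Remark 3.4** The one-sided analogue of Theorem 3.3 is false for small $\delta$. The bound $\sup_fE_fN_n\le2n$ gives (3.1) with $K=2$ and $r=1>r_1$. Hence $|\pi_n(f_{n,c})-\alpha|\le C|c|^{1+2\kappa}$ with a constant independent of $\delta$, whereas the one-sided Gaussian power function has nonzero slope at $c=0$.

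Similarly, if $\sup_fE_fN_n^2=O(n^2)$, then Theorem 3.1 applies with $k=3$. Such tests cannot have the quadratic local power of the usual two-sided tests.

**Remark 3.5** The term $k/2$ in $r_k$ is the cost of $k$ derivatives known from Holtz et al. (2011). The term $\kappa$ comes from the quantiles. On $\mathcal F_0$ the gradient of a similar power function must be a multiple of $I\{y\le q(x)\}-p$ for each $x$. The jump moves with $q$, and a test with light tails cannot follow it. For $d=0$ we obtain $r_1=3/4$, the exponent of the remainder in the representation of Bahadur (1966). For $d=1$ and $\beta=2$ we have $r_1=7/10$ and $r_2=6/5$.

**Remark 3.6** The constructions are randomized and use $\beta$ and $L$. They establish what is attainable and are not tuned for applications. We do not know whether $r_k$ is sharp for all $\beta<d+1$, and we do not prove an analogue of Theorem 3.3 for the supremum over $t$.

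## 4 Finite sample properties

We now consider a single test and ask only that its power is not constant. Let $\omega:[1,\infty)\to(0,\infty)$ be such that $\omega(x)/\sqrt x$ is nondecreasing and $\omega(x)/x$ is nonincreasing, and put

$$\mathcal I(\omega)=\int_1^\infty\frac{\sqrt{\omega(x)}}{x^{3/2}}\,dx .$$

**Theorem 4.1** *Let $\beta\ge1$.*

*(a) If $\mathcal I(\omega)=\infty$, every similar test with $\sup_{f\in\mathcal F}P_f(N>x)=O(e^{-\omega(x)})$ has power $\alpha$ on all of $\mathcal F$.*

*(b) If $\mathcal I(\omega)<\infty$, there is a similar test with $\pi>\alpha$ on $\mathcal F\setminus\mathcal F_0$ such that $N$ is independent of the data and $Ee^{\omega(N)}<\infty$.*

Taking $\omega(x)=x/\log^a(x+x_0)$ with $a\ge0$ and large $x_0$, we see that the tail $\exp(-x/\log^ax)$ is attainable if and only if $a>2$. In particular, Poisson or geometric sample sizes do not suffice.

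**Corollary 4.2** *A similar test with a fixed sample size has power $\alpha$ at every pair of densities on $Q$. Consequently, a statistic of $Z_1,\dots,Z_n$ which is distribution free on $\mathcal F_0$ has the same distribution under every such pair.*

**Remark 4.3** The obstruction is not caused by the unknown designs. The perturbations constructed in Section 5.1 leave the design densities unchanged. Theorems 3.1 and 4.1(a) therefore remain true if $\mathcal F$ is restricted to uniform designs.

In that model the conditional means $m_1,m_2$ can be compared exactly with $N=2$. Put $\alpha_0=\min\{\alpha,1-\alpha\}$ and $D_i(t)=Y_{i1}I\{X_{i1}\le t\}-Y_{i2}I\{X_{i2}\le t\}$. The test $\phi=\alpha+\alpha_0\int D_1(t)D_2(t)dt$ has power $\alpha+\alpha_0\int\big(\int_{[0,t]}(m_1-m_2)\big)^2dt$.

## 5 Appendix: Proofs

Throughout, $C$ is a constant which may change from line to line, and $\|\cdot\|_m$ is an $L^m$-norm.

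### 5.1 Proof of Theorem 3.1

We regard $f$ and $v$ as functions on $\Omega=\{1,2\}\times Q$ and suppress the group index. For a test $(N,\phi)$ put $\phi^{(0)}=\phi I\{N\le1\}$, $\tau_0=1$ and, for $l\ge1$,

$$\phi^{(l)}=\phi I\{2^{l-1}<N\le2^l\},\qquad\tau_l=\sup_{f\in\mathcal F}P_f(N>2^{l-1}).$$

Write $\nu=2^l$ and list the observations in $Z_1,\dots,Z_\nu$ as $\zeta_1,\dots,\zeta_{2\nu}\in\Omega$. The function $\pi^{(l)}(f)=E_f\phi^{(l)}$ is a polynomial in $f$, and $\pi=\sum_l\pi^{(l)}$. If $H$ is a finite sum of $a$-fold tensor products of elements of $V$, differentiation of the likelihood gives

$$D^a\pi^{(l)}(f)[H]=E_f[\phi^{(l)}U_\nu(H)],\qquad U_\nu(H)=\sum_{i_1,\dots,i_a\ \rm distinct}\frac{H(\zeta_{i_1},\dots,\zeta_{i_a})}{f(\zeta_{i_1})\cdots f(\zeta_{i_a})}.\tag{5.1}$$

This $U$-statistic is completely degenerate. By decoupling and Rosenthal's inequality for such statistics [see de la Peña (1992) and Giné et al. (2000), Section 2], we have for $m\ge2$

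$$\|U_\nu(H)\|_m\le C(a,m,L)\sum_{J\subset\{1,\dots,a\}}\nu^{|J|/m+(a-|J|)/2}\,\|H\|_J .\tag{5.2}$$

Here $\|H\|_J$ is the $L^m$-norm, in the variables indexed by $J$, of the $L^2$-norm in the other variables. By Hölder's inequality,

$$|D^a\pi^{(l)}(f)[H]|\le\tau_l^{1-1/m}\|U_\nu(H)\|_m.\tag{5.3}$$

**Proposition 5.1** *If a similar test satisfies $\sup_fP_f(N>x)=O(x^{-r})$ with $r>r_k$, then $D^a\pi(f)=0$ for all $f\in\mathcal F_0$ and $1\le a\le k$.*

**Proof.** Choose $\gamma\in(\kappa,1/2)$ and $m>1/\gamma$ with $r(1-1/m)\ge k/2+\gamma$. By (5.2) and (5.3) the series for $\pi$ may be differentiated $k$ times term by term.

We use induction on $k$. Fix a tensor product $w$ of $k-1$ elements of $V$ and put $\Psi=D^{k-1}(\pi-\alpha)[w]$ and $\Psi_l=D^{k-1}\pi^{(l)}[w]$. Then $\Psi=0$ on $\mathcal F_0$, by similarity if $k=1$ and by the induction hypothesis otherwise. We have to show that $D\Psi=0$ on $\mathcal F_0$. Uniformly on $\mathcal F$, (5.2) and (5.3) give

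$$|D\Psi_l[v]|\le C\nu^{-\gamma}\big(\|v\|_2+\nu^{1/m-1/2}\|v\|_m\big),\tag{5.4}$$

$$|D^2\Psi_l[H]|\le C\nu^{-\gamma}\big(\nu^{1/2}\|H\|_2+\nu^{1/m}\|H\|_m\big).\tag{5.5}$$

*Step 1: the form of the gradient.* Let $e(y)=1-2y$ and $\Omega_0=\{1,2\}\times[0,1]^d$. For $g\in C^\beta(\Omega_0)$ we have $ge\in V$ and $\Gamma(ge)(x,y)=g(x)y(1-y)$. By (5.4), for each $f\in\mathcal F$ there is $\lambda_f\in L^{m'}(\Omega_0)$, $m'=m/(m-1)$, with $D\Psi(f)[ge]=\int\lambda_fg$. By (5.4) and (5.5),

$$\|\lambda_{f'}-\lambda_f\|_{m'}\le C\sum_l\nu^{-\gamma}\min\{1,\sqrt\nu\|f'-f\|_\infty\}\le C\|f'-f\|_\infty^{2\gamma}.\tag{5.6}$$

Let $f\in\mathcal F_0$ have quantile curve $q$, let $v\in V$, and put $g=\Gamma v(\cdot,q)/(q(1-q))$. Then $\Gamma(v-ge)$ vanishes on the graph of $q$, so $f+s(v-ge)\in\mathcal F_0$ for small $s$. Therefore $D\Psi(f)[v-ge]=0$, that is,

$$D\Psi(f)[v]=\int_{\Omega_0}\lambda_f(x)\,\frac{\Gamma v(x,q(x))}{q(x)(1-q(x))}\,dx .\tag{5.7}$$

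It remains to prove that $\lambda_f=0$.

*Step 2: moving the curve within the null hypothesis.* Divide $[0,1]^d$ into $M=h^{-d}$ cubes of side $h$, where $1/h\in\mathbb N$. Let $\varphi_i$ be the copy on the $i$th cube of a nonzero function $\varphi\in C_c^\infty((0,1)^d)$ with $0\le\varphi\le1$. For $d=0$ take $M=1$ and $\varphi=1$. With $b=\varepsilon h^\beta$ and $\vartheta\in[-1,1]^M$ define

$$q_\vartheta=q+b\sum_i\vartheta_i\varphi_i,\qquad B(x,y)=-\frac{\Gamma f(x,y)}{y(1-y)},\qquad f_\vartheta(x,y)=f(x,y)+B(x,q_\vartheta(x))\,e(y).$$

Then $\Gamma f_\vartheta(x,q_\vartheta(x))=0$ in both groups, and $\|q_\vartheta-q\|_{C^\beta}\le C\varepsilon$. Since $B(x,q(x))=0$,

$$B(\cdot,q_\vartheta)=(q_\vartheta-q)\int_0^1\partial_yB(\cdot,q+s(q_\vartheta-q))\,ds .$$

The function $\partial_yB$ is of class $C^\beta$ away from $y=0,1$, because $\partial_y\Gamma f=f$. Hence $\|f_\vartheta-f\|_{C^\beta}\le C\varepsilon$ and $\|f_\vartheta-f\|_\infty\le Cb$. We fix $\varepsilon$ so small that $f_\vartheta\in\mathcal F_0$ for all $h$ and $\vartheta$. The derivative $u_{i,\vartheta}=\partial f_\vartheta/\partial\vartheta_i\in V$ is bounded by $Cb$ and is supported over the $i$th cube.

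Fix $g\in C^\beta(\Omega_0)$ and $\eta\in C_c^\infty((-2,2))$ with $\eta(s)=s$ on $[-1,1]$. For small $h$ the functions

$$v^i(x,y)=g(x)\varphi_i(x)\,\eta'\big((y-q(x))/b\big)$$

belong to $V$. They are uniformly bounded, their supports have measure $O(b/M)$, and $\Gamma v^i(\cdot,q_\vartheta)=b\vartheta_ig\varphi_i^2$.

We average over $\vartheta$ as in the proof of the van Trees inequality [see Gill and Levit (1995)]. Let the $\vartheta_i$ be independent with density proportional to $\exp(-1/(1-s^2))$ on $(-1,1)$, and put $\Lambda_i=2\vartheta_i/(1-\vartheta_i^2)^2$. All moments of $\Lambda_i$ are finite, and $E[\Lambda_iF(\vartheta)]=E[\partial_iF(\vartheta)]$ for $F\in C^1$. Define

$$v_\vartheta=\sum_i\Lambda_iv^i,\qquad \Delta=E\,D\Psi(f_\vartheta)[v_\vartheta].$$

Formula (5.7), applied at $f_\vartheta$, yields

$$\frac\Delta b=E\int\frac{\lambda_{f_\vartheta}g}{q_\vartheta(1-q_\vartheta)}\sum_i\Lambda_i\vartheta_i\varphi_i^2\ \longrightarrow\ \int\varphi^2\cdot\int\frac{\lambda_fg}{q(1-q)}\qquad(h\to0).\tag{5.8}$$

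Indeed, the fraction converges in $L^{m'}$ uniformly in $\vartheta$ by (5.6). The sum has bounded expected $L^m$-norm, and its mean $\sum_i\varphi_i^2$ converges weakly to the constant $\int\varphi^2$.

*Step 3: $\Delta=o(b)$.* Write $\Delta=\sum_l\Delta_l$ with $\Delta_l=E\,D\Psi_l(f_\vartheta)[v_\vartheta]$, and put $\nu_*=M/b^2\asymp b^{-1/(2\kappa)}$. We have $E\|v_\vartheta\|_2\le Cb^{1/2}$ and $E\|v_\vartheta\|_m\le Cb^{1/m}$. If $\nu>\nu_*$, then $\nu b\ge1$, and (5.4) gives $|\Delta_l|\le C\nu^{-\gamma}b^{1/2}$.

If $\nu\le\nu_*$, we integrate by parts and obtain

$$\Delta_l=E\,D^2\Psi_l(f_\vartheta)[H_\vartheta],\qquad H_\vartheta=\sum_iu_{i,\vartheta}\otimes v^i .$$

The function $H_\vartheta$ is bounded by $Cb$, and its support has measure $O(b/M)$. By (5.5),

$$|\Delta_l|\le C\nu^{-\gamma}\big((\nu/\nu_*)^{1/2}b^{1/2}+\nu^{1/m}b^{1+1/m}\big).$$

As $1/m<\gamma<1/2$, summation gives $|\Delta|\le C(\nu_*^{-\gamma}b^{1/2}+b^{1+1/m})$. This is $o(b)$ because $\gamma>\kappa$. Thus the limit in (5.8) vanishes for every $g$, and $\lambda_f=0$. □

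To prove Theorem 3.1, take $\gamma$ and $m$ as above. By (3.1), $\tau_l^{1-1/m}\le C(n/\nu)^{k/2+\gamma}$ for all $l$. Using (5.2) and (5.3) with $a=k$ and $a=k+1$, we get

$$\big|\big(D^k\pi_n(f+sv)-D^k\pi_n(f)\big)[v^{\otimes k}]\big|\le Cn^{k/2+\gamma}\sum_l\nu^{-\gamma}\min\{1,\sqrt\nu|s|\}\le Cn^{k/2+\gamma}|s|^{2\gamma}.$$

Proposition 5.1 and Taylor's formula now give $|\pi_n(f_{n,c})-\alpha|\le C|c|^{k+2\gamma}$. This proves the assertion for $|c|\le1$. For $|c|>1$ it is trivial. □

### 5.2 A series for the integrated difference

**Lemma 5.2** *Let $\beta\ge d+1$. There are bounded real statistics $\psi_l$ and $\tilde T_l$ of $Z_1,\dots,Z_{2^l}$, $l\ge1$, such that, uniformly in $f\in\mathcal F$ and $t$,*

$$\|\psi_l\|_\infty\le C2^{-lr_1},\qquad A_l:=\sum_{i\le l}E_f\psi_i=E_f\tilde T_l=S_t+O(2^{-lr_1}),$$

*and $2^l\,\mathrm{Var}_f\,\tilde T_l=\sigma_t^2(f)+O(2^{-l\kappa})$.*

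**Proof.** Note that $1/6<\kappa\le1/4$.

*Step 1: a linear expansion.* Consider one group, with density $f$ and quantile curve $q$, and let $\nu=2^l\ge4$. From the first quarter of its observations estimate $\Gamma f(x,y)$ by the average $\hat\Gamma(x,y)$ of $K_h(x,X_i)(I\{Y_i\le y\}-p)$. Here $K_h$ is the kernel of the orthogonal projection onto piecewise polynomials of degree less than $\beta$ on cubes of side $h\asymp\nu^{-1/(2\beta+d)}$. The bias is $O(h^\beta)$, so Rosenthal's inequality gives $\|\hat\Gamma(x,y)-\Gamma f(x,y)\|_m\le C_m\nu^{-2\kappa}$ for every $m$, uniformly in $(x,y)$.

Following Dette and Volgushev (2008), we invert by rearrangement:

$$\hat q(x)=\int_0^1I\{\hat\Gamma(x,y)\le0\}\,dy .$$

The integrand differs from $I\{y\le q(x)\}$ only if $|\hat\Gamma-\Gamma f|(x,y)\ge|y-q(x)|/L$. Minkowski's inequality and Markov's inequality of order $2m$ yield

$$\|\hat q(x)-q(x)\|_m\le\int_0^1\min\Big\{1,\frac{C\nu^{-4\kappa}}{|y-q(x)|^2}\Big\}dy\le C\nu^{-2\kappa}.$$

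From the second quarter compute the analogous projection estimator $\hat f$ on $Q$. Its pointwise $L^m$-error is $O(\nu^{-\beta/(2\beta+d+1)})=O(\nu^{-1/3})$. Let $s(x)=f(x,q(x))$, and let $\hat s(x)$ be $\hat f(x,\hat q(x))$ truncated to $[1/L,L]$. Then $\|\hat s(x)-s(x)\|_m\le C\nu^{-1/3}$.

Put $\ell(x,y)=I\{x\le t\}(p-I\{y\le q(x)\})/s(x)$, and define $\hat\ell$ in the same way from $\hat q$ and $\hat s$. Add the average of $\hat\ell$ over the second half of the sample to $\int_{[0,t]}\hat q$. Given the first half, the bias of this estimator of $\int_{[0,t]}q$ has modulus

$$\Big|\int_{[0,t]}\Big(\hat q-q-\frac{\Gamma f(\cdot,\hat q)}{\hat s}\Big)\Big|\le C\int\big(|\hat q-q||\hat s-s|+|\hat q-q|^2\big).$$

This is $O(\nu^{-2\kappa-1/3})=O(\nu^{-r_1})$ in $L^6$. The function $\hat\ell-\ell$ is bounded and has conditional second moment at most $C\int(|\hat q-q|+|\hat s-s|^2)$. By Rosenthal's inequality its conditionally centered average is $O(\nu^{-1/2-\kappa}+\nu^{-5/6})=O(\nu^{-r_1})$ in $L^6$.

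Now interchange the halves and average [see Schick (1986)], and take the difference between the groups. The resulting bounded statistic $T_l$ satisfies

$$\Big\|T_l-S_t-2^{-l}\sum_{i\le2^l}\ell_f(Z_i)\Big\|_6\le C2^{-lr_1},\tag{5.9}$$

where $\ell_f$ has mean $0$ and variance $\sigma_t^2(f)$. We set $T_0=T_1=0$.

*Step 2: from moment bounds to sure bounds.* A prime denotes the same statistic computed from the next $2^l$ observations. As in Blanchet et al. (2019), the linear terms cancel in $\Delta_l=T_{l+1}-(T_l+T_l')/2$, so that $\|\Delta_l\|_6\le C_02^{-lr_1}$. Put $b_l=100C_02^{-lr_1}$ and $\tilde T_0=0$. Recursively, let $\psi_{l+1}$ be $T_{l+1}-(\tilde T_l+\tilde T_l')/2$ truncated to $[-b_l,b_l]$, and let

$$\tilde T_{l+1}=(\tilde T_l+\tilde T_l')/2+\psi_{l+1}.$$

The errors $e_l=|\tilde T_l-T_l|$ satisfy

$$e_{l+1}\le|\Delta_l|+\tfrac12(e_l+e_l'-2b_l)_+ .$$

For $x,y\ge0$ we have $(x+y-2b)_+^6\le x^6+y^6+(xy/b)^6$. Indeed, the left-hand side is at most $\max\{x,y\}^6$ if $\min\{x,y\}\le2b$, and otherwise $x+y\le xy/b$. If $\|e_l\|_6\le b_l/2$, the independence of $e_l$ and $e_l'$ therefore gives

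$$\|e_{l+1}\|_6\le\Big(\frac1{100}+\frac14(2+2^{-6})^{1/6}\Big)b_l<\frac{2^{-3/4}}2\,b_l\le\frac{b_{l+1}}2 .$$

Since $e_0=0$, the bound holds for all $l$. Thus (5.9) also holds for $\tilde T_l$, and all assertions follow. □

### 5.3 Proof of Theorem 3.2

An *expansion* of a function $\Psi$ on $\mathcal F$ is a sequence of complex statistics $h_j=h_j(Z_1,\dots,Z_j)$, $j\ge0$, with finite *mass* $\sum_j\|h_j\|_\infty$ and $\Psi(f)=\sum_jE_fh_j$. Its *$W$-cost* is $\sum_jW(j)\|h_j\|_\infty$, where the weight satisfies $W\ge1$ and $W(j+j')\le W(j)W(j')$.

Costs are subadditive under sums and integrals; all expansions below are explicit and depend measurably on their parameters. Costs are also submultiplicative, because a product is expanded by evaluating its factors on consecutive blocks of observations.

Suppose that $\Psi$ is real and has an expansion of mass at most $\alpha_0=\min\{\alpha,1-\alpha\}$. With probability $\|h_j\|_\infty/\alpha_0$ take $N=j$ and $\phi=\alpha+\alpha_0\,\mathrm{Re}\,h_j/\|h_j\|_\infty$. With the remaining probability take $N=0$ and $\phi=\alpha$. For this test

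$$\pi=\alpha+\Psi,\qquad P(N>x)=\alpha_0^{-1}\sum_{j>x}\|h_j\|_\infty .\tag{5.10}$$

We combine the Poisson estimator [see Beskos et al. (2006)] with Fourier inversion, a device also used for bias reduction by Zhou and Li (2019).

**Lemma 5.3** *Let $\psi$ be a real statistic of $Z_1,\dots,Z_\nu$ with $|\psi|\le b$, and let $0<s\le1/\nu$ and $\xi\in\mathbb R$. Then $\exp(\mathrm i\xi E_f\psi)$ has an expansion whose cost for $W(j)=e^{sj}$ is at most $\exp(3|\xi|b\sqrt{s\nu})$.*

**Proof.** Write the function as $e^{-\lambda}\sum_a(E_f[\lambda+\mathrm i\xi\psi])^a/a!$. The cost is at most $\exp(e^{s\nu}\sqrt{\lambda^2+\xi^2b^2}-\lambda)$. For $\lambda=|\xi|b/\sqrt{e^{2s\nu}-1}$ the exponent equals $|\xi|b\sqrt{e^{2s\nu}-1}\le3|\xi|b\sqrt{s\nu}$. □

Fix $m>r_k$ and put $W_l(j)=(1+2^{-l}j)^m$. We claim that for $g\in C_c^\infty(\mathbb R)$ and $0<\lambda\le2^{l/2}$

$$g(\lambda A_l)\text{ has an expansion with }W_l\text{-cost at most }C(g,m).\tag{5.11}$$

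To see this, apply Lemma 5.3 to $\psi_1,\dots,\psi_l$ with $s=2^{-l}/(1+\xi^2)$. Since $\sum_i2^{i/2}\|\psi_i\|_\infty<\infty$, the $e^{sj}$-cost of $\exp(\mathrm i\xi\lambda A_l)$ is bounded uniformly in $\xi$ and $l$. Moreover $W_l(j)\le C(1+\xi^2)^me^{sj}$. Integration against the Fourier transform of $g$ proves (5.11).

Let $\chi$ be smooth with $I_{[-1,1]}\le\chi\le I_{[-2,2]}$, put $\chi_a(x)=x^a\chi(x)$, and define

$$R_l=(A_{l+1}^k-A_l^k)\chi(2^{l/2}A_l)=\sum_{i=1}^k\binom ki(E_f\psi_{l+1})^i\,2^{-l(k-i)/2}\chi_{k-i}(2^{l/2}A_l).$$

By Lemma 5.2 and (5.11), $R_l$ has $W_l$-cost $O(2^{-lr_k})$. Consequently $R=\sum_{l\ge l_0}R_l$ has an expansion with

$$\sum_j\|h_j\|_\infty\le C2^{-l_0r_k},\qquad\sum_{j>x}\|h_j\|_\infty\le C\sum_l\frac{2^{-lr_k}}{(1+2^{-l}x)^m}\le Cx^{-r_k}.\tag{5.12}$$

If $l_0$ is large, then $|A_l-S_t|\le2^{-l/2}/2$ for all $l\ge l_0$. On $\mathcal F_0$ all cut-offs then equal one, and the sum telescopes:

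$$A_{l_0}^k+R=0\qquad\text{on }\mathcal F_0.\tag{5.13}$$

Now choose $n\le2^{l_0}<2n$ and put $\Psi_t=G(\sqrt nA_{l_0})+n^{k/2}R$. If $\chi(2^{l/2}A_l)\ne0$, both $\sqrt nA_l$ and $\sqrt nA_{l+1}$ lie in $[-3,3]$. Hence

$$G(\sqrt nS_t)-\Psi_t=\sum_{l\ge l_0}\big(G(\sqrt nA_{l+1})-G(\sqrt nA_l)\big)\big(1-\chi(2^{l/2}A_l)\big).$$

A nonzero term requires $2^{-l/2}\le2|S_t|$, and then $|A_l|,|A_{l+1}|\le2|S_t|$. Such a term is bounded by $C\min\{1,|\sqrt nS_t|^{k-1}\}\,n^{-\kappa}\sqrt n\,2^{-l/2}$. Summing the geometric series gives

$$|\Psi_t-G(\sqrt nS_t)|\le Cn^{-\kappa}\min\{1,|\sqrt nS_t|^k\}.$$

In particular $\Psi_t=0$ on $\mathcal F_0$. By (5.11) and (5.12), $\Psi_t$ has an expansion of bounded mass, and the mass of the indices $j>nx$ is $O(x^{-r_k})$. The theorem follows from (5.10), applied to $\varepsilon\int\Psi_t\,\mu(dt)$ with a small $\varepsilon$. □

### 5.4 Proof of Theorem 3.3

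We take $k=2$, $2^{l_0}\asymp n^{9/10}$ and $A=A_{l_0}$. Since $\kappa>1/6$, we have $\sqrt n(A-S_t)\to0$ uniformly, and $n2^{-l_0r_2}=O(n^{-1/20})$. Let $J$ and $M$ be large fixed integers.

*Step 1: a sign test.* Following the randomized multilevel method [see Rhee and Glynn (2015)], let $B_l$ be independent Bernoulli variables with means $p_l=2^{J-lr_2}$, and put

$$U=2^J\Big(\tilde T_J+\sum_{J<l\le l_0}B_l\psi_l/p_l\Big).$$

Each statistic uses fresh observations, and $\psi_l$ is evaluated only if $B_l=1$. One copy of $U$ needs $2^J(1+O(2^{-J\kappa}))$ observations on average. By Lemma 5.2,

$$EU=2^JA,\qquad s^2:=2^{-J}\mathrm{Var}\,U=\sigma_t^2+O(2^{-J\kappa}),\qquad|U|\le u_n=O(n^{9/20}).$$

For large $J$ the number $s$ lies in a known compact subinterval of $(0,\infty)$. The sample variance of $\lceil n^{19/20}\rceil$ copies of $U$ gives an estimator $\hat s$ of $s$, which we truncate to this interval. It is uniformly consistent, because the fourth central moment of $U$ is $O(u_n^2)$.

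Put $a=\hat s\sqrt{n/M}$. Add up new copies of $U$ until the sum exceeds $a-u_n$ in modulus or $n$ copies have been used. Let $\tau$ be the number of copies and $\Sigma\in[-a,a]$ their sum, and draw a random sign with mean $\Sigma/a$. By Wald's identity its mean given $\hat s$ is

$$b=2^JA\,E[\tau\mid\hat s]/a .$$

Generate $M$ signs in this way and apply the symmetric two-sided randomized sign test of level $\alpha$. Its conditional power is an even polynomial $\alpha+b^2P(b)$. Its power is therefore $\alpha+nA^2H$, where

$$H=4^JM\,E\big[\hat s^{-2}\,(E[\tau\mid\hat s]/n)^2\,P(b)\big].$$

*Step 2: the correction.* Replace each factor $E[\tau\mid\hat s]/n$ or $b$ in $H$ by $\tau/n$ or $\Sigma/a$ from a separate run. This shows that $H$ is the mean of a uniformly bounded function of a fixed number $O(n)$ of copies of $U$. The number of observations in these copies depends only on the Bernoulli variables. It is a sum of independent nonnegative terms bounded by $n$, with mean $O(n)$, so its $m$th moment is $O(n^m)$. Conditioning on the Bernoulli variables gives an expansion of $H$ with bounded cost for the weight $(1+j/n)^m$.

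By (5.12), $nHR$ thus has an expansion of mass $O(n^{-1/20})$, in which the indices $j>nx$ have mass $O(n^{-1/20}x^{-r_2})$. Let $\varepsilon_n$ be a large multiple of $n^{-1/20}$. With probability $1-\varepsilon_n$ run the sign test. Otherwise run the test (5.10) for the function $\varepsilon_n^{-1}(1-\varepsilon_n)nHR$. The resulting power is

$$\alpha+(1-\varepsilon_n)\,nH\,(A^2+R),$$

which equals $\alpha$ on $\mathcal F_0$ by (5.13). The tests have tail exponent $r_2$. Since $r_2>1$, the second branch contributes $o(n)$ to the expected sample size.

*Step 3: sample size and power.* Take any sequence in $\mathcal F$ and a subsequence along which $\sqrt nA/s\to z\in[-\infty,\infty]$. If $z$ is infinite, $\tau/n\to0$ in probability by Chebyshev's inequality. If $z$ is finite, Donsker's theorem applies because $u_n=o(\sqrt n)$. The bounded pair $(2^JM\tau/n,\Sigma/a)$ then converges in law to the time and position of a Brownian motion with drift $y=z/\sqrt M$, stopped on leaving $(-1,1)$ or at time $2^JM$.

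Without the time limit, the mean exit time is $\tanh(y)/y\le1$ and the mean exit position is $\tanh y$. Wald's identity, applied to the number of observations used, gives

$$\limsup_{n\to\infty}\,\sup_f E_fN_n/n\le1+O(2^{-J\kappa}).$$

In the limit, the probability that at least one of the $M$ runs reaches the time limit is at most $2^{-J}$. Up to this error the limiting power is that of the sign test with mean $\tanh(z/\sqrt M)$. As $M\to\infty$ this power tends to $\Pi(z)$ by the central limit theorem, and the convergence is uniform in $z$ by monotonicity in $|z|$.

Finally, along (2.2) we have $z=(1+O(2^{-J\kappa}))\,c\dot S_t/\sigma_t(f)$, and $z\Pi'(z)$ is bounded. Choosing $J$ and $M$ large completes the proof. □

### 5.5 Proof of Theorem 4.1 and Corollary 4.2

Put $\omega_l=\omega(2^l)$. Then $\mathcal I(\omega)<\infty$ if and only if $\sum_l\sqrt{\omega_l/2^l}<\infty$.

(a) Let $f^0=(1,1)\in\mathcal F_0$, $f\in\mathcal F$, $v=f-f^0$ and $g(s)=\pi(f^0+sv)-\alpha$. The function $g$ is defined in a neighborhood of $[0,1]$. By orthogonality, $EU_\nu(v^{\otimes a})^2\le a!\,(C\nu)^a$. Since $\tau_l\le Ce^{-\omega_l/2}$, (5.3) with $m=2$ gives

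$$|g^{(a)}|\le C^{a+1}a^{a/2}\sum_l2^{la/2}e^{-\omega_l/4}.$$

Let $x_a=\min\{x\ge1:\omega(x)\ge a\}$. For $u\ge1$ we have $\omega(x_au^2)\ge au$, and hence $x^{a/2}e^{-\omega(x)/8}\le(8\sqrt{x_a})^a$ for all $x\ge1$. As $\sum_le^{-\omega_l/8}<\infty$, we obtain $|g^{(a)}|\le C^{a+1}\mu_a^a$ with the increasing sequence $\mu_a=\sqrt{ax_a}$. Moreover,

$$C\sum_a\frac1{\mu_a}\ge\sum_aa^{-1/2}\sum_{l:\,2^l\ge x_a}2^{-l/2}=\sum_l2^{-l/2}\sum_{a\le\omega_l}a^{-1/2}=\infty .$$

By the Denjoy–Carleman theorem [see Hörmander (1990), Section 1.3], a function with these bounds is zero if it vanishes at one point together with all its derivatives. Proposition 5.1 applies for every $k$ and shows that $g$ does so at $0$. Hence $\pi(f)=\alpha$.

(b) We use the classical construction of a bump function by infinite convolution [see again Hörmander (1990)]. Put $\xi_l=\sqrt{2^l\omega_l}$, so that $\xi_{l+1}\le2\xi_l$. Consider a sum of independent uniform variables: one on $[-1,1]$ and, for each $l\ge0$, $\lceil8\omega_l\rceil$ on $[-3/\xi_l,3/\xi_l]$. The half-lengths have a finite sum $a>1$.

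The characteristic function of the sum is bounded by $e^{-8\omega_l}$ for $|\xi|\ge\xi_l$. Its density $\rho$ is continuous and log-concave, and is positive exactly on $(-a,a)$. Thus $g(x)=\rho(x-a)$ vanishes for $x\le0$ and is positive on $(0,1]$.

With $\omega(0)=0$, the weight $W=e^\omega$ is submultiplicative. Let $A=E_f\psi(Z_1)$ with $|\psi|\le1$. For large $l$ we have $s=\omega_l/2^l\le1$, and $\omega(j)\le\omega_l+sj$ for all $j$. By Lemma 5.3, $e^{\mathrm i\xi A}$ has $W$-cost at most $e^{7\omega_l}$ for $|\xi|\le\xi_{l+1}$. Fourier inversion shows that $g(A)$ has $W$-cost at most $C+C\sum_l\xi_le^{-\omega_l}<\infty$, uniformly in $\psi$.

For a dyadic cube $B\subset[0,1]^d$ and rationals $y,y'\in(0,1)$ with $y'-y>L_1\,\mathrm{diam}\,B$ put

$$A=\int_B\Gamma f_1(x,y)\,dx,\qquad A'=-\int_B\Gamma f_2(x,y')\,dx .$$

Both are expectations of statistics of $Z_1$ bounded by one. Enumerate these pairs, and those with the groups interchanged, as $(A^i,A'^i)_{i\ge1}$, and put

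$$\Psi=\sum_i2^{-i}g(A^i)g(A'^i).$$

If $A>0$ and $A'>0$, then $q_1<y$ somewhere in $B$ and $q_2>y'$ somewhere in $B$. This is impossible on $\mathcal F_0$, so $\Psi=0$ there. If $q_1\ne q_2$, continuity shows that some term of $\Psi$ is positive. Since $\Psi$ has finite $W$-cost, (5.10) applied to a small multiple of $\Psi$ gives the required test. □

For Corollary 4.2, part (a) shows that $\pi=\alpha$ on $\mathcal F$. If $f$ is any pair of $C^\beta$ densities, then $s\mapsto\pi(f^0+s(f-f^0))$ is a polynomial which is constant near $0$. Hence $\pi(f)=\alpha$. Such pairs are dense in $L^1$ and $\pi$ is $L^1$-continuous, which proves the first assertion. For the second, apply the first to the tests $\frac14+\frac12I\{T\in E\}$, where $T$ is the statistic and $E$ is a measurable set. □

## References

Bahadur, R. R. (1966). A note on quantiles in large samples. *Annals of Mathematical Statistics*, 37:577–580.

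Bertanha, M. and Chung, E. (2021). Permutation tests at nonparametric rates. arXiv:2102.13638.

Beskos, A., Papaspiliopoulos, O., Roberts, G. O., and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. *Journal of the Royal Statistical Society, Series B*, 68:333–382.

Blanchet, J. H., Glynn, P. W., and Pei, Y. (2019). Unbiased multilevel Monte Carlo: stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929.

Chernozhukov, V., Hansen, C., and Jansson, M. (2009). Finite sample inference for quantile regression models. *Journal of Econometrics*, 152:93–103.

Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Annals of Statistics*, 41:484–507.

Dantzig, G. B. (1940). On the non-existence of tests of "Student's" hypothesis having power functions independent of σ. *Annals of Mathematical Statistics*, 11:186–192.

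de la Peña, V. H. (1992). Decoupling and Khintchine's inequalities for U-statistics. *Annals of Probability*, 20:1877–1892.

Dette, H. and Volgushev, S. (2008). Non-crossing non-parametric estimates of quantile curves. *Journal of the Royal Statistical Society, Series B*, 70:609–627.

Dette, H., Wagener, J., and Volgushev, S. (2011a). Comparing conditional quantile curves. *Scandinavian Journal of Statistics*, 38:63–88.

Dette, H., Wagener, J., and Volgushev, S. (2011b). Nonparametric comparison of quantile curves: a stochastic process approach. SFB 823 Discussion Paper 12/2011.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79.

Giné, E., Latała, R., and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, pages 13–38. Birkhäuser, Boston.

Goldman, M. and Kaplan, D. M. (2018). Non-parametric inference on (conditional) quantile differences and interquantile ranges, using L-statistics. *Econometrics Journal*, 21:136–169.

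Holtz, O., Nazarov, F., and Peres, Y. (2011). New coins from old, smoothly. *Constructive Approximation*, 33:331–363.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*. Springer, Berlin, second edition.

Linnik, Y. V. (1968). *Statistical Problems with Nuisance Parameters*. American Mathematical Society, Providence.

Nacu, Ş. and Peres, Y. (2005). Fast simulation of new coins from old. *Annals of Applied Probability*, 15:93–115.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63:1026–1043.

Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. *Annals of Statistics*, 14:1139–1151.

Stein, C. (1945). A two-sample test for a linear hypothesis whose power is independent of the variance. *Annals of Mathematical Statistics*, 16:243–258.

Sun, Y. (2006). A consistent nonparametric equality test of conditional quantile functions. *Econometric Theory*, 22:614–632.

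Zhang, Z., Ramdas, A., and Wang, R. (2024). On the existence of powerful p-values and e-values for composite hypotheses. *Annals of Statistics*, 52:2241–2267.

Zhou, F. and Li, P. (2019). A Fourier analytical approach to estimation of smooth functions in Gaussian shift model. Preprint.
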